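\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\w}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Estimation of a superlinear diffusion coefficient up to an entrance boundary: exact minimax rates and the horizon of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

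\begin{document}
\maketitle

\begin{abstract}
We estimate the diffusion coefficient of a stationary diffusion on the real line from $n$ observations with step $\Delta$, when $\sigma(x)$ grows like $|x|^D$ and $xb(x)/\sigma^2(x)$ is on average equal to $-d$. For $D>1$ the process comes down from infinity, and in the tails it moves much faster than it is sampled. We show that $\sigma^2(x)$ can still be estimated there at a polynomial rate, and we determine this rate exactly, uniformly in $x$, $n$ and $\Delta$. For a fixed step, consistent estimation is possible if and only if $|x|=o(n^{1/(2d+6D-5)})$, a level far inside the range of the data. For a fixed step we also find the optimal rate for the exponents $d$ and $D$, which is slower than the rate for the tail index. Finally, we obtain the exact order of the minimax risk in $\mathbb L^2$ of the invariant law for all $D\ge0$ and all $1/n\le\Delta\le1$. The estimator rests on a symmetry of the conditional distribution function. It uses neither squared increments nor eigenfunctions.
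\end{abstract}

\section{Introduction}

Let $X$ be a stationary solution on $\R$ of
\begin{equation}\label{eq:model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,
\end{equation}
where $W$ is a Brownian motion and $b,\sigma$ are unknown. We observe $X_0,X_\Delta,\dots,X_{n\Delta}$ and write $T=n\Delta$. We study models in which $\sigma(x)$ is of order $|x|^D$ and $xb(x)/\sigma^2(x)$ is about $-d$ for large $|x|$. Three exponents then describe the dynamics:
\begin{equation}\label{eq:exponents}
\beta=2d+2D-1,\qquad \gamma=2d+1,\qquad \kappa=\beta-\gamma=2D-2 .
\end{equation}
The invariant law $\pi_X$ has tail index $\beta$, the scale function grows like $|x|^\gamma$, and the time needed to move by a fixed proportion at level $x$ is of order $|x|^{-\kappa}$. When $D>1$, infinity is an entrance boundary. However small $\Delta$ is, an excursion to a sufficiently high level is over long before the next observation. This paper determines what can nevertheless be learnt about $\sigma$ at such levels.

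\subsection{Motivation and related works}

Superlinear diffusion coefficients are common in interest rate modelling. Chan et al.\ \cite{CKLS} found $D$ close to $3/2$, and Conley et al.\ \cite{CHLS} observed that such a volatility can produce stationarity without a restoring drift. The invariant law reveals only $d+D$. To tell the effect of the drift from that of the volatility, one must use the transitions in the tails. For high frequency inference on $D$ in the parametric model of \cite{CKLS}, see \cite{NS}.

On a compact interval, the squared minimax risk for an $s$-smooth $\sigma^2$ is $n^{-2s/(2s+1)}$ at sufficiently high frequency \cite{Hof,CGR}. For fixed $\Delta$ it is $n^{-2s/(2s+3)}$, as shown by Gobet, Hoffmann and Rei\ss\ \cite{GHR} for reflected diffusions. Chorowski \cite{Cho} attains both rates with one estimator for $s=1$, and leaves open the joint asymptotics in $n$ and $\Delta$. In \cite[Section 3.3.3]{GHR}, the low frequency rate is expected to persist on the line in $\mathbb L^2(\pi_X)$ under spectral conditions, and Rei\ss\ \cite{Rei} gives upper bounds for a spectral estimator on the line. For repeated paths and bounded $\sigma$, risk bounds on the line are obtained in \cite{EM25}.

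Our starting point is the work of Ella-Mintsa \cite{EM26}, who singles out $d$ and $D$ as the parameters governing estimation on non-compact supports. That paper regresses squared increments on Hermite or Laguerre functions. It gives upper bounds in $\mathbb L^2(\pi_X)$ when $d$ is large and $n\Delta^2$ is constant up to logarithms, with penalties that involve $d$ and $D$. It contains no lower bound and leaves small $d$ open. As we explain in Section~\ref{sec:rates}, when $D>1$ squared increments do not measure $\sigma^2$ beyond the level $\Delta^{-1/\kappa}$. We know of no earlier result that gives the optimal accuracy far beyond this level.

\subsection{Main results}

Let $s$ be the smoothness of $\sigma$, and let $r\ge s\vee1$ be that of a primitive of $b/\sigma^2$. The setting of \cite{GHR} corresponds to $r=s$.
\begin{enumerate}
\item \emph{The local rate} (Theorem~\ref{thm:local}). If $D>1$ and $|x|\ge\Delta^{-1/\kappa}$, the minimax squared relative error for $\sigma^2(x)$ is of exact order
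\[
1\wedge\Big\{\big(|x|^{\beta}/n\big)^{\frac{2s}{2s+1}}+\big(\Delta^2|x|^{\beta+2\kappa}/n\big)^{\frac{2r}{2r+3}}\Big\}.
\]
Sampling more slowly than the local time scale therefore costs only a polynomial factor.
\item \emph{The horizon} (Corollary~\ref{cor:horizon}). As $T\to\infty$, the value $\sigma^2(x_n)$ can be estimated with vanishing relative error if and only if $|x_n|=o(R_n)$, where
\begin{equation}\label{eq:horizon}
R_n=T^{1/\gamma}\ \text{ if }D\le1,\qquad R_n=T^{1/\gamma}\wedge(n/\Delta^2)^{1/(\beta+2\kappa)}\ \text{ if }D>1 .
\end{equation}
\item \emph{The global rate} (Theorem~\ref{thm:global}). Put $\nu=2d-2D-1$. The squared minimax risk in $\mathbb L^2(\pi_X)$ is infinite if $\nu\le0$. Otherwise it is of order
\begin{equation}\label{eq:globalrate}
n^{-\frac{2s}{2s+1}}+(\Delta/n)^{\frac{2r}{2r+3}}+R_n^{-\nu},
\end{equation}
except at three critical values of $\nu$, for which we also give the exact order.
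\item \emph{The exponents} (Theorem~\ref{thm:tail}). For $D>1$ and fixed $\Delta$, under a second order condition of index $\eta$, the optimal rate for both $d$ and $D$ is $n^{-\eta/(2\eta+\beta+2\kappa)}$. An explicit estimator attains it.
\end{enumerate}
For example, take $D=3/2$, $d=0$, $\eta=1$ and a fixed step. The data extend to the level $n^{1/2}$, but the horizon is $n^{1/4}$, and about $n^{1/2}$ observations lie beyond it. The tail index can be estimated at rate $n^{-1/4}$, and $d$ and $D$ only at rate $n^{-1/6}$.

The estimator of $\sigma^2$ uses the parameters of the class and includes a minimum distance step. We do not address its adaptation or its computation.

\subsection{Outline of the paper}

Section~\ref{sec:framework} describes the model. Section~\ref{sec:estimator} constructs the estimator and states its key properties. Section~\ref{sec:rates} gives the local and global rates, and Section~\ref{sec:tail} treats $d$ and $D$. The proofs are in Section~\ref{sec:proofs}, with two lemmas deferred to the appendix.

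\section{General framework and assumptions}\label{sec:framework}

\subsection{Notation and definitions}

For $s>0$, let $k$ be the largest integer strictly below $s$. The norm $\|f\|_{\mathcal C^s}$ is the sum of the sup norms of $f,\dots,f^{(k)}$ and the $(s-k)$-H\"older seminorm of $f^{(k)}$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on the class defined below and on the auxiliary functions that we fix. Unless we say that $\Delta$ is fixed, they do not depend on $\Delta$. We write $H^2(p,\wt p)=\int(\sqrt p-\sqrt{\wt p})^2$.

Fix a smooth odd function $\chi$ with $\chi'>0$ and $\chi(y)=e^y$ for $y\ge1$. Throughout, $x=\chi(y)$ and $\jx=\chi'(y)$, so that $\jx=|x|$ for $|x|\ge e$. The letters $y,z,u,v$ denote points in this logarithmic coordinate. We set $Y=\chi^{-1}(X)$ and
\[
\E_n\Phi=\frac1n\sum_{k=0}^{n-1}\Phi(Y_{k\Delta},Y_{(k+1)\Delta}).
\]
Functions of one variable are evaluated at $Y_{k\Delta}$. The following quantities are regarded as functions of either $x$ or $y$:
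\[
N=n\jx^{-\beta},\qquad \delta=\Delta\jx^{\kappa},\qquad \ell=1\wedge\sqrt\delta,\qquad \lambda=\sqrt{\delta+\delta^2}.
\]
Here $N$ is the order of the expected number of observations at level $x$, and $\delta$ is the sampling step in units of the local time scale. Note that $\ell\lambda\asymp\delta$.

\subsection{Assumptions}

Fix $D\ge0$ and $d\in\R$ with $\beta,\gamma>0$. Fix also $s>0$, $r\ge s\vee1$ and $\Lambda>0$.

\begin{assumption}\label{ass:class}
The pair $\theta=(b,\sigma)$ belongs to the class $\Theta=\Theta(d,D,s,r,\Lambda)$ of coefficients such that
\[
\sigma^2(x)=\jx^{2D}e^{\fu(y)},\qquad \exp\Big(\int_0^x\frac{2b}{\sigma^2}\Big)\propto\jx^{-2d}e^{\fv(y)},
\]
for some functions with $\|\fu\|_{\mathcal C^s}\le\Lambda$ and $\|\fv\|_{\mathcal C^r}\le\Lambda$.
\end{assumption}

\begin{assumption}\label{ass:sampling}
$X_0\sim\pi_X$ and $1/n\le\Delta\le1$.
\end{assumption}

Both assumptions are in force from now on. Since $\beta,\gamma>0$, equation \eqref{eq:model} has a positive recurrent weak solution, unique in law. For $x\ge e$ we have $xb(x)/\sigma^2(x)=-d+\fv'(y)/2$. The condition $xb/\sigma^2\to-d$ of \cite{EM26} thus holds on average, and it holds exactly for all models used in our lower bounds. An $\alpha$-H\"older $\sigma$ with a drift at least as regular corresponds locally to $s=\alpha$ and $r=1+\alpha$. We measure regularity on the logarithmic scale because a global modulus of continuity would force $D\le1$.

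The generator and the Dirichlet form of $Y$ are
\[
Lf=\frac{(cf')'}{\pi},\qquad \cE(f)=\int c\,f'^2,\qquad\text{where}\quad a:=\frac c\pi=\frac{\sigma^2(x)}{2\jx^2}.
\]
Here $\pi\propto\jx^{-\beta}e^{\fv-\fu}$ is the invariant density of $Y$, and $1/c$ is the derivative of its scale function. We identify $\theta$ with $(\pi,c)$, and write $\pi_0,c_0,a_0$ for the model with $\fu=\fv=0$. Put $\phi=c/c_0$ and $M(y)=\int_y^\infty\pi$. The functions $\log(\pi/\pi_0)$ and $\log\phi$ are bounded in $\mathcal C^s$ and $\mathcal C^r$ respectively, and
\begin{equation}\label{eq:sizes}
\pi\asymp e^{-\beta|y|},\quad c\asymp e^{-\gamma|y|},\quad |c'|\lesssim c,\quad N\asymp n\pi,\quad \delta\asymp\Delta a,\quad M(y)\asymp\pi(y)\ \ (y\ge0).
\end{equation}

We use the following classical facts \cite[Chapter 4]{IM}. The semigroup $P_t$ is self-adjoint for the scalar product $(\cdot,\cdot)_\pi$ and preserves monotonicity. It has a positive symmetric density $q_t(u,v)$ with respect to $\pi$. This density is holomorphic in $\Re t>0$, and $q_t(\cdot,v)$ is in the domain of every power of $L$. Since $\int1/c$ diverges at both ends, the domain of $\cE$ consists of all $f\in\mathbb L^2(\pi)$ of finite energy, and $\mathcal C^1_c$ is a core. For the same reason, if $g$ is in the domain of $L$, the limits of $cg'$ at $\pm\infty$ must vanish. Hence
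\begin{equation}\label{eq:flux}
c(y)g'(y)=-\int_y^\infty Lg\,d\pi=\int_{-\infty}^yLg\,d\pi .
\end{equation}

\subsection{A partition adapted to the sampling step}\label{subsec:cells}

Let $z_0=0$, $z_{j+1}=z_j+\ell(z_j)$ and $z_{-j}=-z_j$ for $j\ge0$. If $D\le1$ this grid is infinite. If $D>1$, stop at the first point $z_*=z_{j_*}$ with $\delta(z_*)\ge\delta_*$, and set $z_{\pm(j_*+1)}=\pm\infty$. By \eqref{eq:sizes}, the constant $\delta_*\ge1$ can be chosen so that
\begin{equation}\label{eq:descent}
z_*\ge5\qquad\text{and}\qquad\int_{z_*}^\infty M/c\le\Delta/4\quad\text{for all }\theta\in\Theta .
\end{equation}
The \emph{cells} are the overlapping intervals $W_j=[z_{j-1},z_{j+1}]\cap\R$. For $D>1$ the two extreme cells are half-lines, called the \emph{ends}. By symmetry we only discuss the right end. On bounded cells $\lambda\asymp\ell\asymp\sqrt\delta$, while on the ends $\ell\asymp1$ and $\lambda\asymp\delta$. For every cell,
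\[
\pi(W_j)\asymp m_j:=\pi_0(z_j)\ell(z_j),\qquad \int_{W_j}\frac{dy}{\lambda(y)}\lesssim1 .
\]
Let $f_j=f((\cdot-z_j)/\ell(z_j))$. Here $f$ is a fixed smooth function with $0\le f\le1=f(0)$, whose support is small enough for that of each $f_j$ to lie inside $W_j$.

\section{Estimator of the diffusion coefficient}\label{sec:estimator}

\subsection{Construction of the estimator}

The density $\pi$ is estimated directly, so the difficulty is to estimate $c$. By \eqref{eq:flux},
\begin{equation}\label{eq:K}
K_t(u,v):=c(u)\,\partial_u\P_u(Y_t>v)=\big(\one_{(u,\infty)},-LP_t\one_{(v,\infty)}\big)_\pi
\end{equation}
is nonnegative and symmetric in $(u,v)$. This is the reversibility of the Siegmund dual of $Y$ \cite{Sie,CR}. It is also a form of the moment conditions of Hansen and Scheinkman \cite{HS}. It expresses $c(u)/c(v)$ through the law of one transition, with no discretization error. We use it to estimate the ratios
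\[
\rho_j(y)=\phi(z_j)/\phi(y),\qquad y\in W_j .
\]
One number per cell, $\phi(z_j)$, then remains unknown. We recover it from an autocovariance.

\paragraph{The invariant density.} Let $\w\pi(y)$ be the kernel estimator based on $Y_0,\dots,Y_{(n-1)\Delta}$ with bandwidth $1\wedge N(y)^{-1/(2s+1)}$. The kernel is bounded, supported in $[-1,1]$ and of order $\lceil s\rceil$. We project the result onto $[e^{-4\Lambda}\pi_0(y),e^{4\Lambda}\pi_0(y)]$, which contains $\pi(y)$.

\paragraph{The ratios.} Fix $y\in W_j$ and write $z=z_j$. For a small constant $h_0\in(0,1)$ chosen in Section~\ref{subsec:proofprelim}, put
\[
h=h_0\ell(y)\wedge\big(\lambda^2(y)/N(y)\big)^{1/(2r+3)},\qquad J=[y-h,y+h],\qquad J^*=[z-h,z+h].
\]
For $1\le i\le\lceil r\rceil$, let $e_i(u)=((u-y)/h)^i$ and
\[
A_i(u)=\Cov\big(e_i(Y_0),\one_{Y_0>u}\mid Y_0\in J\big),\qquad B_i(v)=\Cov\big(e_i(Y_0),\one_{Y_\Delta>v}\mid Y_0\in J\big).
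\]
Define $A_i^*,B_i^*$ in the same way with $(z,J^*)$ in place of $(y,J)$. For functions $p$ on $J$ and $p^*$ on $J^*$, let $\cM(p,p^*)$ be the matrix with entries
\[
\cM_{ik}(p,p^*)=\int_JA_iB_k^*\,\frac p{c_0}-\int_{J^*}A_k^*B_i\,\frac{p^*}{c_0}.
\]
The symmetry of $K_\Delta$ gives $\cM(\rho_j,\rho_j)=0$; see \eqref{eq:Mrep}. Define $\w\cM$ by computing the conditional covariances under $\E_n$, with the value $0$ if the conditioning interval contains no observation. Let $(\w p,\w p^*)$ minimize the Euclidean norm $|\w\cM(p,p^*)|$ over polynomials of degree less than $r$ with $p^*(z)=1$. This is a linear least squares problem of fixed dimension, and we take its solution of least norm. Let $\w\rho_j(y)$ be the projection of $\w p(y)$ onto $[e^{-2\Lambda},e^{2\Lambda}]$.

\paragraph{The time scale.} Put $\Gamma_j=(f_j,P_\Delta f_j)_\pi/m_j$ and $\w\Gamma_j=\E_n(f_j\otimes f_j)/m_j$. Consider the triples $F_j(\theta)=(\Gamma_j,\pi,(\rho_i)_i)$ and $\w F_j=(\w\Gamma_j,\w\pi,(\w\rho_i)_i)$, and the seminorm
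\[
\|(\Gamma,g,(g_i)_i)\|_j=|\Gamma|+\sum_ie^{-k_0|i-j|}\Big\{\frac1{m_i}\int_{W_i}\Big(|g|+\frac{\pi_0|g_i|}{1+\delta}\Big)+|g_i(z_{i-1})|+|g_i(z_{i+1})|\Big\}.
\]
Values at infinite points are omitted, and the constant $k_0$ is chosen in Section~\ref{subsec:upper}. The space of triples is separable, so $\Theta$ contains a sequence whose image is dense in $F_j(\Theta)$. Let $\w\theta_j$ be its first element for which $\|\w F_j-F_j(\cdot)\|_j$ is within $1/n$ of the infimum over $\Theta$. Let $\w\phi_j$ be the value of $\phi(z_j)$ under $\w\theta_j$. With $z_j$ a grid point nearest to $y$, the estimator is
\begin{equation}\label{eq:estimator}
\w\sigma^2(x)=2\jx^2\,\frac{c_0(y)\,\w\phi_j}{\w\rho_j(y)\,\w\pi(y)} .
\end{equation}

\subsection{Key properties}

The first result measures how much one transition remembers of its starting point. On an end, it says that $\partial_y\P_y(Y_\Delta>z_*)$ is of exact order $1/\delta(y)$.

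\begin{prop}\label{prop:kernel}
Fix $C_1\ge1$ and let $y\in W_j$. If $|u-y|\le\ell(y)$ and $|v-z_j|\le C_1\ell(y)$, then
\[
K_\Delta(u,v)\asymp c_0(y)/\lambda(y).
\]
Moreover, there is $\alpha_0>0$ such that $|K_\Delta(u,v)/K_\Delta(y,z_j)-1|\lesssim\iota^{\alpha_0}$ whenever $\iota\le1$ and $|u-y|\vee|v-z_j|\le\iota\,\ell(y)$.
\end{prop}

\begin{prop}\label{prop:stability}
For every fixed $k_0>0$ and all $\theta,\wt\theta\in\Theta$, we have $|\wt\phi(z_j)-\phi(z_j)|\lesssim\|F_j(\wt\theta)-F_j(\theta)\|_j$.
\end{prop}

The fluctuations of the occupation measure are controlled by
\[
\zeta(y)=\frac1{N(y)\delta(y)}+\omega_T,\qquad \omega_T=\int\pi_0\,\Big(1\wedge\frac1{Ta_0}\Big).
\]
We always have $\omega_T\to0$ as $T\to\infty$. If $D\ge1$, then $\omega_T\lesssim1/T$ and $\zeta\asymp1/(N\delta)$.

\begin{lemma}\label{lm:prelim}
Uniformly over $\theta\in\Theta$, $j$ and $y\in W_j$, we have $\E(\w\Gamma_j-\Gamma_j)^2\lesssim\zeta(z_j)$ and
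\[
\E\Big(\frac{\w\pi(y)}{\pi(y)}-1\Big)^2\lesssim N^{-\frac{2s}{2s+1}}+\zeta,\qquad
\E\big(\w\rho_j(y)-\rho_j(y)\big)^2\lesssim\Big(\frac{\lambda^2}N\Big)^{\frac{2r}{2r+3}}+\zeta,
\]
where the right-hand sides are evaluated at $y$.
\end{lemma}

\section{Rates of convergence}\label{sec:rates}

Define the local minimax risk and the local rate by
\[
\mathcal R(x)=\inf_{\wt\sigma^2}\sup_{\theta\in\Theta}\E_\theta\Big(\frac{\wt\sigma^2(x)}{\sigma^2(x)}-1\Big)^2,\qquad
\varepsilon^2(x)=1\wedge\Big\{N^{-\frac{2s}{2s+1}}+\Big(\frac{\delta+\delta^2}N\Big)^{\frac{2r}{2r+3}}\Big\},
\]
where the infimum is over all estimators.

\begin{theo}\label{thm:local}
There is a constant $C$ such that, for all $x\in\R$,
\[
\varepsilon^2(x)+e^{-CN(x)\delta(x)}\ \lesssim\ \mathcal R(x)\ \le\ \sup_{\theta\in\Theta}\E_\theta\Big(\frac{\w\sigma^2(x)}{\sigma^2(x)}-1\Big)^2\ \lesssim\ \varepsilon^2(x)+1\wedge\zeta(y).
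\]
In particular, if $D>1$ and $\delta_0>0$ is fixed, then uniformly over $\Delta\jx^\kappa\ge\delta_0$,
\[
\mathcal R(x)\asymp1\wedge\Big\{\Big(\frac{\jx^{\beta}}n\Big)^{\frac{2s}{2s+1}}+\Big(\frac{\Delta^2\jx^{\beta+2\kappa}}n\Big)^{\frac{2r}{2r+3}}\Big\}.
\]
\end{theo}

For fixed $\Delta$ and $D>1$, the last formula holds at every point of the line. Where $\delta$ is small, we do not claim that the term $\zeta$ is sharp pointwise. It has no effect on the sharpness of the results below.

Suppose that $T\to\infty$. Each side of the theorem tends to zero if and only if $N\delta\to\infty$ and $N/\delta^2\to\infty$. For $D\le1$ the first condition implies the second. This gives the following corollary.

\begin{coro}\label{cor:horizon}
Let $n\Delta_n\to\infty$. Then $\mathcal R(x_n)\to0$ if and only if $|x_n|=o(R_n)$, with $R_n$ as in \eqref{eq:horizon}.
\end{coro}

If $D>1$ and $\Delta\gg n^{-\kappa/\beta}$, there are three distinct levels $\Delta^{-1/\kappa}\ll R_n\ll n^{1/\beta}$. The last is the range of the data. The first is the range of validity of squared increments. Indeed, let $\beta>2$, $R\ge1$ and $E=\{R<X_0\le2R\}$. Stationarity gives $\E[X_\Delta^2\one_E]\le R^2\P(E)+\E[X_0^2\one_{|X_0|>R}]\lesssim R^{2-\beta}$. Hence
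\[
\E\big[\Delta^{-1}(X_\Delta-X_0)^2\mid E\big]\lesssim\delta(R)^{-1}\,\E\big[\sigma^2(X_0)\mid E\big].
\]

We now turn to the loss used in \cite{EM26}. Put
\[
\mathcal R_\pi=\inf_{\wt\sigma^2}\sup_{\theta\in\Theta}\E_\theta\int_\R(\wt\sigma^2-\sigma^2)^2\,d\pi_X,\qquad \nu=2d-2D-1 .
\]

\begin{theo}\label{thm:global}
If $\nu\le0$, then $\mathcal R_\pi=\infty$. If $\nu>0$, then
\[
\mathcal R_\pi\asymp T^{-\nu/\gamma}+\int_1^\infty\varepsilon^2(x)\,x^{-\nu-1}\,dx,
\]
and $\w\sigma^2$ attains this rate. It is of the order \eqref{eq:globalrate} unless $\nu$ equals one of
\[
\frac{2s\beta}{2s+1},\qquad\frac{2r(\beta+\kappa)}{2r+3},\qquad\frac{2r(\beta+2\kappa)}{2r+3}.
\]
At these critical values, the first two terms of \eqref{eq:globalrate} are multiplied by at most $\log(en)$.
\end{theo}

\paragraph{Fixed step.} Outside the critical cases, $\mathcal R_\pi$ is of order $n^{-\mathsf p}$ with
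\[
\mathsf p=\min\Big\{\frac{2s}{2s+1},\ \frac{2r}{2r+3},\ \frac{2d-2D-1}{2d+1+6(D-1)_+}\Big\}.
\]
For $r=s$ and $D>1$, the rate $n^{-2s/(2s+3)}$ of \cite{GHR} persists on the line if and only if $3\nu>8s(2D-1)$. A uniform spectral gap is therefore not sufficient, since these classes have one for every $d$ (Section~\ref{subsec:prooftail}).

\paragraph{The scheme $n\Delta^2=1$.} This scheme is used in \cite{EM26}. If $s\ge1/2$ and $\nu>0$, then $\kappa<\gamma$ and $R_n=n^{1/(2\gamma)}$, and the last term of \eqref{eq:globalrate} dominates. Thus
\[
\mathcal R_\pi\asymp n^{-(2d-2D-1)/(4d+2)},
\]
whatever the smoothness. The faster rates stated in \cite{EM26} assume that $m$ Hermite functions approximate $\sigma^2$ with squared error $O(m^{-2s'})$ in $\mathbb L^2(\pi_X)$, for some $s'>d$. No member of $\Theta$ has this property. Indeed, the best approximation has polynomially bounded coefficients, by the argument of \cite[Proposition 3.2]{EM26}. It therefore tends to zero uniformly on $|x|\ge C\sqrt m$, and the squared error is at least of order $m^{-\nu/2}$.

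\medskip
The lower bounds rest on the next proposition. We write $\P^n_\theta$ for the law of the sample.

\begin{prop}\label{prop:hellinger}
There is $\epsilon_1>0$ with the following property. Let $\theta,\wt\theta\in\Theta$ satisfy $(\wt\pi,\wt c)=(\pi,c)$ outside $J=[y-h,y+h]$, and let $\epsilon\le\epsilon_1$.
\begin{itemize}
\item[(a)] If $h\le1$, $\wt c=c$ and $|\wt\pi/\pi-1|\le\epsilon$, then $H^2(\P^n_\theta,\P^n_{\wt\theta})\lesssim N(y)\,h\,\epsilon^2$.
\item[(b)] If $h\le\ell(y)$, $\wt\pi=\pi=\pi_0$, $|\wt c/c-1|\le\epsilon$ and $\int_J(1/\wt c-1/c)=0$, then
\[
H^2(\P^n_\theta,\P^n_{\wt\theta})\lesssim N(y)\,h^3\epsilon^2/\lambda^2(y).
\]
\end{itemize}
\end{prop}

\section{Estimation of the exponents $d$ and $D$}\label{sec:tail}

In this section $\Delta$ is fixed and $(d,D)$ is unknown. Let $\mathcal Q$ be a compact rectangle in $\{d>-1/2,\ D>1\}$ and let $\eta>0$. Let $\mathcal T$ be the set of models that belong to $\Theta(d,D,1,1,\Lambda)$ for some $(d,D)\in\mathcal Q$ and satisfy $|\fu'(y)|+|\fv'(y)|\le\Lambda e^{-\eta|y|}$ almost everywhere. Thus
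\[
x\sigma'(x)/\sigma(x)=D+O(|x|^{-\eta}),\qquad xb(x)/\sigma^2(x)=-d+O(|x|^{-\eta}).
\]

The estimator uses only the signs of the observations that follow large values. We shall see that $\mu(y)=\P(Y_\Delta>0\mid Y_0>y)$ has an expansion in powers of $e^{-\kappa y}$. We extract $\kappa$ from a ratio of differences, in the manner of Pickands \cite{Pic}, and remove the higher powers by extrapolation. Put
\[
\w M(y)=\E_n\one_{(y,\infty)},\qquad \w\mu(y)=\E_n\big(\one_{(y,\infty)}\otimes\one_{(0,\infty)}\big)/\w M(y).
\]
Fix an integer $k_1\ge1$ with $k_1\kappa\ge\eta$ on $\mathcal Q$. Let $\mathsf Sg(y)=g(y+1)$ and $\Pi_\xi(t)=(t-1)\prod_{k=2}^{k_1}(t-\xi^k)$. Starting from $\xi_0=0$, define
\[
\xi_{i+1}=\frac{(\Pi_{\xi_i}(\mathsf S)\w\mu)(y+1)}{(\Pi_{\xi_i}(\mathsf S)\w\mu)(y)},\qquad
\w\kappa(y)=-\log\xi_{k_1},\qquad \w\beta(y)=\log\frac{\w M(y)}{\w M(y+1)} .
\]
Undefined expressions are given an arbitrary fixed value. The threshold is selected from the data by
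\[
y_0=\frac{\log n}{2\max_{\mathcal Q}(\beta+2\kappa)},\qquad \w y=\Big\lfloor\frac{\log n}{2\eta+\w\beta(y_0)+2\w\kappa(y_0)}\Big\rfloor .
\]
Finally, $\w D=1+\w\kappa(\w y)/2$ and $\w d=(\w\beta(\w y)-\w\kappa(\w y)-1)/2$.

\begin{theo}\label{thm:tail}
Let $\psi_n=\psi_n(d,D)=n^{-\eta/(2\eta+2d+6D-5)}$.
\begin{itemize}
\item[(i)] $\displaystyle\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\mathcal T}\P_\theta\big(|\w d-d|+|\w D-D|>A\psi_n\big)=0$.
\item[(ii)] Let $(d,D)$ be interior to $\mathcal Q$. There is $\epsilon_0>0$ such that, for all large $n$, the set $\mathcal T$ contains two models with the same invariant law and with exponents $(d,D)$ and $(d-\epsilon_0\psi_n,D+\epsilon_0\psi_n)$, whose samples are at total variation distance at most $1/2$.
\end{itemize}
Hence $\psi_n$ is the optimal rate for each of $d$ and $D$.
\end{theo}

The proof also shows that $\beta$, and so $d+D$, can be estimated at rate $n^{-\eta/(2\eta+\beta)}$ with a higher threshold. This is the rate of Hall and Welsh \cite{HW} for independent data. Separating the drift from the volatility replaces $\beta$ by $\beta+4(D-1)$.

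\section{Proofs}\label{sec:proofs}

\subsection{Preliminary estimates}

We use the parabolic regularity theory of Moser \cite{Mos}, in the form given by Sturm \cite{St2,St3} under volume doubling and Poincar\'e inequalities. Let $\mathcal J$ be either a bounded open interval with weight $\mathfrak m=1$, or an interval $[0,\varrho_0)$ with weight $\mathfrak m(\varrho)=\varrho^{\mathfrak n-1}$, $\mathfrak n>1$. Both weights are doubling. Being log-concave, they satisfy the scale-invariant Poincar\'e inequality on every interval. Let $w_1,w_2\asymp\mathfrak m$ be measurable and independent of time. Let $g$ be a weak solution of $w_1\partial_tg=(w_2g')'$ on $(0,t_0)\times\mathcal J$, with no flux at $0$ in the second case. On any compact subcylinder the following hold, with constants depending only on the cylinders, on $\mathfrak n$ and on the bounds for $w_i/\mathfrak m$.
\begin{itemize}
\item[(P1)] If $g\ge0$ and $t_2-t_1\ge\iota>0$, then $g(t_1,\varrho_1)\le C_\iota\,g(t_2,\varrho_2)$.
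\item[(P2)] A H\"older norm of $g$, and $|\partial_tg|$, are at most $C\sup|g|$.
\end{itemize}
For the bound on $\partial_tg$, note that $\partial_tg$ is again a solution. Its local $\mathbb L^2$ norm is controlled by the energy inequalities, and local boundedness then applies.

Around a bounded cell, rescale space by $\ell(z_j)$ and time by $\Delta$. Then both $\partial_tg=Lg$ and the dual equation
\begin{equation}\label{eq:dual}
\partial_tg=c\,(g'/\pi)'
\end{equation}
are of the first type, with uniform constants. On the end, put $\varrho=e^{-\kappa(y-z_*)/2}$ and rescale time by $\Delta$. By \eqref{eq:sizes}, the equation $\partial_tg=Lg$ on $y>z_*-2$ is then of the second type, with $\mathfrak n=2\beta/\kappa$. Solutions given by the semigroup satisfy the no flux condition, because all functions of finite energy are admissible test functions. Thus (P1) and (P2) apply to them on every cell. All constants in Section~\ref{sec:proofs} can be taken uniform over $(d,D)\in\mathcal Q$.

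\begin{lemma}\label{lm:basic}
\begin{itemize}
\item[(i)] If $g$ is in the domain of $L$ and $y\in W_j$, then $\lambda(y)|g'(y)|\lesssim\sup_{W_j}(|g|+\Delta|Lg|)$.
\item[(ii)] For $0<t\le2$ and $k\ge1$, we have $\|L^kP_tg\|_\infty\le(Ck/t)^k\|g\|_\infty$.
\item[(iii)] Let $g$ be $f_j$ or the ramp $y\mapsto\int_{-\infty}^yf_j/\int f_j$. Then $\Delta|Lg|\lesssim\one_{W_j}$, and $(g,-LP_tg)_\pi\asymp m_j/\Delta$ for $0\le t\lesssim\Delta$.
\item[(iv)] For fixed $k>0$ and $t\lesssim\Delta$, we have $P_t\one_{W_j}\lesssim e^{-k|i-j|}$ on $W_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that the supremum equals $1$. In a bounded cell, $|g'|\lesssim1/\ell$ at some point. Integrating $(cg')'=\pi Lg$ gives $|g'|\lesssim1/\ell+\ell/\delta\asymp1/\lambda$. On an end, \eqref{eq:flux} gives $|g'|\le M/(\Delta c)\asymp1/\delta$.

(ii) For $k=1$ and $t\le1$, apply (P2) on the cells constructed with step $t$ in place of $\Delta$. The semigroup property covers $t\le2$. Then use $L^kP_t=(LP_{t/k})^k$.

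(iii) The first claim follows from $Lg=a(g''+g'c'/c)$. Thus $\|Lg\|_\pi^2\lesssim m_j/\Delta^2$, while $\cE(g)\asymp m_j/\Delta$. The spectral theorem and Jensen's inequality give
\[
\cE(g)\exp\big(-t\|Lg\|_\pi^2/\cE(g)\big)\le(g,-LP_tg)_\pi\le\cE(g).
\]

(iv) Let $\tau$ be the exit time from the interior of $W_l$. Dynkin's formula for $f_l$ gives $\P_{z_l}(\tau\le t)\le Ct/\Delta$, so $\E_{z_l}e^{-\vartheta\tau/\Delta}\le C/\vartheta$ for $\vartheta>0$. Going from $W_i$ to $W_j$ requires at least $|i-j|-2$ successive such exits. By the strong Markov property, $P_t\one_{W_j}\le e^{\vartheta t/\Delta}(C/\vartheta)^{(|i-j|-2)_+}$ on $W_i$. Take $\vartheta=Ce^k$.
\end{proof}

The next two lemmas are proved in the appendix.

\begin{lemma}\label{lm:variance}
Let $J=[y-h,y+h]$ with $h\le1$, and let $\Phi(u,v)$ vanish for $u\notin J$. Write $\E\Phi=\E\Phi(Y_0,Y_\Delta)$.
\begin{itemize}
\item[(i)] If $|\Phi|\le1$, then $\E(\E_n\Phi-\E\Phi)^2\lesssim\pi(J)^2\{(N(y)h)^{-1}+\zeta(y)\}$.
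\item[(ii)] If $\E\Phi=0$ and $h\lesssim\ell(y)$, then $\E(\E_n\Phi)^2\lesssim\E\Phi^2/n$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lm:fisher}
For $k\in\{0,1,2\}$, $t\in[\Delta/4,5\Delta/4]$ and $y\in\R$,
\[
\int\frac{(\partial_t^kq_t(y,v))^2+\lambda^2(y)\,(\partial_y\partial_t^kq_t(y,v))^2}{q_t(y,v)}\,\pi(dv)\lesssim\Delta^{-2k}.
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:kernel}}

By \eqref{eq:K}, $K_t(u,v)$ is a nonnegative solution of \eqref{eq:dual} in each space variable. Let $g$ be the ramp of Lemma~\ref{lm:basic}(iii). Then
\[
\int g'(v)K_t(u,v)\,dv=-\int_u^\infty P_tLg\,d\pi,\qquad \iint g'(u)g'(v)K_t(u,v)\,du\,dv=(g,-LP_tg)_\pi .
\]
Let $t\asymp\Delta$ and let $u,v,u',v'$ be within $O(\ell(z_j))$ of $z_j$. Applying (P1) in each variable gives $K_{t/2}(u',v')\lesssim K_t(u,v)\lesssim K_{2t}(u',v')$. Integrating against $g'(u')g'(v')$, we obtain
\begin{equation}\label{eq:Kcentral}
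K_t(u,v)\asymp m_j/\Delta\asymp c_0(z_j)/\ell(z_j).
\end{equation}
Together with (P2), this proves the proposition when $|y-z_j|\lesssim\ell(z_j)$.

It remains to consider $z_j=z_*$ and $y\ge z_*+2$, where $c_0(y)/\lambda(y)\asymp M(y)/\Delta$. Let $u\ge z_*$, $|v-z_*|\lesssim1$ and $t\asymp\Delta$. By (P1) in $v$,
\begin{equation}\label{eq:Kupper}
K_t(u,v)\lesssim\int g'(v')K_{2t}(u,v')\,dv'\le\|Lg\|_\infty M(u)\lesssim M(u)/\Delta .
\end{equation}
For the lower bound, consider on $[\Delta/2,\Delta]\times[z_*,\infty)$ the function
\[
w(t,u)=\Big(t-\frac\Delta2\Big)M(u)-\int_u^\infty\pi(u')\Big(\int_{z_*}^{u'}\frac Mc\Big)du' .
\]
It solves \eqref{eq:dual}. It is nonpositive at $t=\Delta/2$ and tends to $0$ uniformly as $u\to\infty$. By \eqref{eq:Kcentral}, $w(t,z_*)\le C\Delta^2K_t(z_*,v)$. In the coordinate $M$, equation \eqref{eq:dual} reads $\partial_tg=c\pi\,\partial_M^2g$, and both $w$ and $K$ are classical solutions. The maximum principle and \eqref{eq:descent} give
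\[
C\Delta^2K_\Delta(u,v)\ge w(\Delta,u)\ge\Delta M(u)/4 .
\]
The continuity estimate follows from \eqref{eq:Kupper} and (P2). In the variable $v$, use the same cylinders as before. In the variable $u$, use $|u-y|<2$ and $|t-\Delta|<\Delta/(2\delta(y))$, on which the rescaled equation \eqref{eq:dual} is uniformly parabolic.\qed

\subsection{Proof of Proposition~\ref{prop:stability}}

Put $\tau=\wt c(z_j)/c(z_j)\asymp1$. We must bound $|\tau-1|$. Let $g_t=P_{\tau(\Delta-t)}f_j$, $\wt g_t=\wt P_tf_j$ and $I(t)=(g_t,\wt g_t)_\pi$. By Lemma~\ref{lm:basic}(iii),
\begin{equation}\label{eq:stab1}
m_j|\tau-1|\lesssim|I(0)-m_j\Gamma_j|\le|I(0)-I(\Delta)|+m_j|\wt\Gamma_j-\Gamma_j|+\int_{W_j}|\wt\pi-\pi| .
\end{equation}
The two forms have the same domain, so
\[
I'(t)=\int(\tau c-\wt c)\,g_t'\,\wt g_t'+\int(\pi-\wt\pi)\,g_t\,\wt L\wt g_t .
\]
Fix $k>0$. By Lemma~\ref{lm:basic}(iii) and (iv), $|\wt g_t|+\Delta|\wt L\wt g_t|\lesssim1$ everywhere, and $|g_t|+\Delta|Lg_t|\lesssim e^{-k|i-j|}$ on $W_i$. Now use Lemma~\ref{lm:basic}(i) and $\Delta c/\lambda^2\asymp\pi_0/(1+\delta)$ to get
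\[
\Delta|I'(t)|\lesssim\sum_ie^{-k|i-j|}\int_{W_i}\Big(|\wt\pi-\pi|+\frac{\pi_0}{1+\delta}\Big|\log\frac{\wt c}{\tau c}\Big|\Big).
\]
Let $\mathsf d_i$ be the term in braces in $\|F_j(\wt\theta)-F_j(\theta)\|_j$. The function $\log(\wt c/(\tau c))$ vanishes at $z_j$. Its increment from $z_l$ to $y\in W_l$ equals $\log(\rho_l(y)/\wt\rho_l(y))$. On $W_i$, its modulus is therefore at most a constant times
\[
|\wt\rho_i-\rho_i|+\sum_{l\text{ between }i\text{ and }j}\mathsf d_l .
\]
Since $m_i\le e^{C|i-j|}m_j$, the choice $k=k_0+C$ yields $\Delta|I'(t)|\lesssim m_j\sum_le^{-k_0|l-j|}\mathsf d_l$. Insert this into \eqref{eq:stab1}.\qed

\subsection{Proof of Lemma~\ref{lm:prelim}}\label{subsec:proofprelim}

The bound for $\w\Gamma_j$ follows from Lemma~\ref{lm:variance}(i), because $\ell(z_j)\gtrsim\delta(z_j)$. The bound for $\w\pi$ is trivial if $N\le1$. Otherwise it follows from the same lemma and the usual bound on the bias. We turn to $\w\rho_j(y)$, with $N,\delta,\ell,\lambda,\zeta$ evaluated at $y$.

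\paragraph{Coercivity.} For absolutely continuous $g$ we have $\Cov(e_i(Y_0),g(Y_0)\mid Y_0\in J)=\int_JA_ig'$. Hence $B_i(v)=\int_JA_i(u)K_\Delta(u,v)c(u)^{-1}du$, and similarly for $B_k^*$. Put $\Upsilon=\lambda c_0(z)/h^2$. The symmetry of $K_\Delta$ gives
\begin{equation}\label{eq:Mrep}
\Upsilon\cM_{ik}(p,p^*)=\frac1{h^2}\iint_{J\times J^*}A_i(u)A_k^*(v)\,G(u,v)\,\big[\phi(u)p(u)-\phi(v)p^*(v)\big]\,du\,dv,
\end{equation}
where $G(u,v)=\lambda c_0(z)K_\Delta(u,v)/(c(u)c(v))$. By Proposition~\ref{prop:kernel}, $G\asymp1$.

Let $p,p^*$ be polynomials of degree less than $r$ with $p^*(z)=0$, and write $\|(p,p^*)\|=\sup_J|p|+\sup_{J^*}|p^*|$. In \eqref{eq:Mrep}, replace $G(u,v)$, $\phi(u)$, $\phi(v)$ by their values at $(y,z)$. The error is $O(h_0^{\alpha_0\wedge1})\|(p,p^*)\|$. The functions $he_l'$ form a basis of the polynomials of degree less than $r$, and
\[
\frac1h\int_JA_i\,he_l'=\Cov\big(e_i(Y_0),e_l(Y_0)\mid Y_0\in J\big)=:\Sigma_{il}.
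\]
The conditional law on $J$ is comparable to the uniform law. So $\Sigma$ and its analogue $\Sigma^*$ are uniformly positive definite, with bounds independent of $h_0$. The frozen expression is $G(y,z)\,\Sigma\otimes\Sigma^*$ applied to the coefficients of the polynomial $\phi(y)p(u)-\phi(z)p^*(v)$. Since $p^*(z)=0$, the sup norm of this polynomial is of order $\|(p,p^*)\|$. We can therefore fix $h_0$ so that
\begin{equation}\label{eq:coercive}
\Upsilon|\cM(p,p^*)|\gtrsim\|(p,p^*)\|\qquad\text{whenever }p^*(z)=0 .
\end{equation}

\paragraph{Bias.} Let $p_0,p_0^*$ be the Taylor polynomials of $\phi(z)/\phi$ at $y$ and at $z$, of degree $\lceil r\rceil-1$. Then $p_0(y)=\rho_j(y)$ and $p_0^*(z)=1$, and \eqref{eq:Mrep} gives $\Upsilon|\cM(p_0,p_0^*)|\lesssim h^r$. Let $\Xi$ be the operator norm of $\Upsilon(\w\cM-\cM)$ on pairs of polynomials. If $\Xi$ is below a small constant, \eqref{eq:coercive} also holds for $\w\cM$, and
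\[
\|(\w p-p_0,\w p^*-p_0^*)\|\lesssim\Upsilon|\w\cM(\w p-p_0,\w p^*-p_0^*)|\le2\Upsilon|\w\cM(p_0,p_0^*)|\lesssim h^r+\Xi .
\]
Since $\w\rho_j$ is bounded, in all cases $|\w\rho_j(y)-\rho_j(y)|\lesssim h^r+1\wedge\Xi$.

\paragraph{Variance.} Put $\varpi=\pi_0(y)/\pi_0(z)\lesssim1$. Let $\Omega$ be the event that $J$ and $J^*$ each receive at least half of their expected number of observations. Lemma~\ref{lm:variance}(i) gives $\P(\Omega^c)\lesssim(Nh)^{-1}+\zeta$.

Consider one of the conditional covariances, say on $J$, and centre its two variables by their true conditional means. Call them $\xi$ (the polynomial, so $|\xi|\le2$) and $\xi'$ (the indicator). The estimation error is the empirical conditional mean of $\xi\xi'-\E[\xi\xi'\mid Y_0\in J]$, minus the product of those of $\xi$ and $\xi'$. By Lemma~\ref{lm:variance}(ii), its second moment on $\Omega$ is at most $C\,\mathrm{Var}(\xi'\mid Y_0\in J)/(n\pi(J))$. Thus the errors of $\w A_i$, $\w A_k^*$ and $\w B_i$ are $O((Nh)^{-1/2})$ in quadratic mean on $\Omega$.

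For $B_k^*(u)$ with $u\in J$, the indicator has conditional variance $O(\varpi)$. This is trivial in a bounded cell. On the end, monotonicity and stationarity give $\P_v(Y_\Delta>u)\le M(u)/M(v)\lesssim\varpi$ for $v\in J^*$. Hence $|B_k^*|\lesssim\varpi$ on $J$, and the error of $\w B_k^*$ is $O(\varpi(Nh)^{-1/2})$ in the same sense. Finally,
\[
\Upsilon h/c_0(z)=\lambda/h,\qquad \Upsilon h/c_0(y)\asymp\ell/(h\varpi).
\]
All the covariances are bounded by $1$, so $\E[\Xi^2\one_\Omega]\lesssim\lambda^2/(Nh^3)$. We have shown that
\[
\E(\w\rho_j(y)-\rho_j(y))^2\lesssim1\wedge\{h^{2r}+\lambda^2/(Nh^3)+\zeta\}.
\]
Always $h^{2r}\le(\lambda^2/N)^{2r/(2r+3)}$, and the middle term equals this bound unless $h=h_0\ell$. Suppose that $h=h_0\ell$. If $\delta\le1$, the middle term is of order $1/(N\sqrt\delta)\le\zeta$. If $\delta>1$, then $\lambda^2/N\gtrsim1$ and the claim is trivial.\qed

\subsection{Proof of the upper bounds in Theorems~\ref{thm:local} and \ref{thm:global}}\label{subsec:upper}

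Let $\mathsf e_1^2(y)$ and $\mathsf e_2^2(y)$ be the two right-hand sides in Lemma~\ref{lm:prelim}, and let $\mathsf e=\mathsf e_1+\mathsf e_2$. There is $C_2\ge1$ with $\mathsf e(z_i)\le C_2^{|i-j|}\mathsf e(z_j)$. We take $k_0=\log(2C_2)$.

The $i$-th term in braces in $\|\w F_j-F_j(\theta)\|_j$ is $O(\mathsf e(z_i))$ in quadratic mean. For a bounded cell, this follows from Lemma~\ref{lm:prelim} and Minkowski's inequality. On the end, with $\varpi=\pi_0(y)/\pi_0(z_*)$,
\[
\mathsf e_1(y)\lesssim\varpi^{-1/2}\mathsf e(z_*),\qquad \mathsf e_2(y)\lesssim\delta(y)\,\varpi^{-1/2}\mathsf e(z_*).
\]
The weights $\pi_0$ and $\pi_0/(1+\delta)$ then leave the integral of $\varpi^{1/2}$ over the end, which is bounded. Summing over $i$ gives $\E\|\w F_j-F_j(\theta)\|_j^2\lesssim\mathsf e^2(z_j)$.

By the definition of $\w\theta_j$, we have $\|F_j(\w\theta_j)-F_j(\theta)\|_j\le2\|\w F_j-F_j(\theta)\|_j+1/n$. Proposition~\ref{prop:stability} then gives $\E(\w\phi_j-\phi(z_j))^2\lesssim\mathsf e^2(z_j)\lesssim\mathsf e^2(y)$ for $y\in W_j$. Each estimated factor in \eqref{eq:estimator} is within a bounded ratio of its target. The squared relative error therefore has expectation $O(1\wedge\mathsf e^2(y))$, which is the upper bound of Theorem~\ref{thm:local}. If $D>1$ and $\delta\ge\delta_0$, then $1\wedge\zeta\lesssim1\wedge N^{-1}\le\varepsilon^2$, which accounts for the last formula of that theorem.

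For any function $\wt\sigma^2=2\jx^2\wt a$,
\begin{equation}\label{eq:loss}
\int(\wt\sigma^2-\sigma^2)^2d\pi_X\asymp\int\Big(\frac{\wt a-a}{a_0}\Big)^2e^{-\nu|y|}\,dy .
\end{equation}
Let $\nu>0$. Since $\nu<\gamma$, we have $\int e^{-\nu|y|}(1\wedge(N\delta)^{-1})\,dy\asymp T^{-\nu/\gamma}$. This integral also dominates $\omega_T$, because $\pi_0\lesssim e^{-\nu|y|}$ and $a_0\gtrsim c_0$. Integrating the local bound proves the upper bound of Theorem~\ref{thm:global}.

It remains to evaluate the rate. For $0<t\le1$, $p>0$ and $k\in\R$,
\[
\int_1^\infty(1\wedge tx^k)^p\,x^{-\nu-1}dx\asymp
\begin{cases}t^p,&pk<\nu,\\ t^p\log(e/t),&pk=\nu,\\ t^{\nu/k},&pk>\nu.\end{cases}
\]
Apply this to the terms $1/N$, $\delta/N$ and $\delta^2/N$ in $\varepsilon^2$. The values $t^p$ add up to the order of the first two terms of \eqref{eq:globalrate}. At a level $x=t^{-1/k}$ where one of the three terms reaches $1$, we have $N(\delta\wedge\delta^{-2})\lesssim1$. Hence $x\gtrsim R_n$ and $t^{\nu/k}\lesssim R_n^{-\nu}$. Conversely, each integral is at least of order $t^p$, and of order $t^{\nu/k}$ if $k>0$. So $R_n^{-\nu}$ is dominated by $T^{-\nu/\gamma}$ plus the contribution of $\delta^2/N$.\qed

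\subsection{Proof of Proposition~\ref{prop:hellinger}}

Put $\mathsf h^2=\pi_0(y)h\epsilon^2$ in case (a), and $\mathsf h^2=\pi_0(y)h^3\epsilon^2/\lambda^2(y)$ in case (b). Let $\|\cdot\|$ be the norm of $\mathbb L^2(\pi\otimes\pi)$. Replacing either factor $\pi$ by a comparable density gives an equivalent norm. The main task is to show that
\begin{equation}\label{eq:pair}
\|\sqrt{q_\Delta}-\sqrt{\wt q_\Delta}\|\lesssim\mathsf h .
\end{equation}

Choose primitives $S,\wt S$ of $1/c,1/\wt c$ that agree outside $J$, and put $\Psi=\wt S^{-1}\circ S$. In case (a), $\Psi$ is the identity. In case (b), it is the identity outside $J$, with $|\Psi(u)-u|\lesssim\epsilon h$ and $\Psi'=\wt c(\Psi)/c=1+O(\epsilon)$. The process $Y^\circ=\Psi^{-1}(\wt Y)$ has the same form $\cE$ as $Y$. Its invariant density, generator and kernel are
\[
\pi^\circ=\wt\pi(\Psi)\Psi'=:w\pi,\qquad L^\circ=L/w,\qquad q_t^\circ(u,v)=\wt q_t(\Psi u,\Psi v).
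\]
In both cases $|w-1|\lesssim\epsilon\one_J$ and $\int(w-1)\pi=0$. Lemma~\ref{lm:fisher} holds for $q^\circ$ by change of variables. We interpolate through the kernels
\[
\mathsf k_1(u,v)=\int q^\circ_{\Delta/2}(u,z)q_{\Delta/2}(z,v)\,\pi^\circ(dz),\qquad
\mathsf k_2(u,v)=\int q^\circ_{\Delta/2}(u,z)q_{\Delta/2}(z,v)\,\pi(dz).
\]

\paragraph{Step 1: from $q_\Delta$ to $\mathsf k_1$.} We compensate for the change of speed by a shift $U$ of the clock. In case (a), take $U=0$. In case (b), define $U$ by $c(z)U'(z)=\int_{-\infty}^z(w-1)\pi$, so that $LU=w-1$. We normalize $U$ to vanish to the left of $J$ if $y\ge0$, and to the right of $J$ otherwise. Then
\begin{equation}\label{eq:U}
|U'|\lesssim\frac{\epsilon h}{a_0(y)}\one_J,\qquad |U|\lesssim\frac{\Delta\epsilon h^2}{\delta(y)},\qquad \pi(U\ne0)\lesssim\pi_0(y).
\end{equation}
As $h^2\le\delta(y)$, the oscillation of $U$ is at most $\Delta/4$ when $\epsilon_1$ is small. For fixed $u,v$ and $0\le t\le\Delta/2$, put
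\[
g_t(z)=q_{\Delta-t+U(z)-U(u)}(z,v),\qquad G_t(u,v)=P_t^\circ g_t(u).
\]
On each side of $J$, the function $g_t$ is a heat kernel at a fixed time. It lies in the common domain of $L$ and $L^\circ$. We have $G_0=q_\Delta$ and $\partial_tG_t=P_t^\circ\mathsf r_t(u)$, where
\[
\mathsf r_t=(\partial_t+L^\circ)g_t=\frac1w\Big[(1+LU-w)\,\dot q+2aU'\,\partial_z\dot q+aU'^2\,\ddot q\Big].
\]
Dots denote time derivatives, and all kernels have the same arguments as in $g_t$.

In case (a), Lemma~\ref{lm:fisher} bounds $\int\mathsf r_t^2(z)g_t(z)^{-1}\pi(dv)$ by $C\epsilon^2\Delta^{-2}\one_J(z)$. In case (b) the first term of $\mathsf r_t$ vanishes, and the bound is
\[
C\Big(\frac{\epsilon h}{\Delta\lambda}+\frac{\epsilon^2h^2}{\Delta\delta}\Big)^2\one_J(z)\lesssim\frac{\epsilon^2h^2}{\Delta^2\lambda^2}\one_J(z),
\]
because $h\lambda\lesssim\delta$. These bounds are uniform in $u$. By the Cauchy--Schwarz inequality, $(\partial_tG_t)^2/G_t\le P_t^\circ(\mathsf r_t^2/g_t)(u)$. Integrate first in $v$, and then in $u$ against the invariant density $\pi^\circ$. This gives $\|\partial_t\sqrt{G_t}\|\lesssim\mathsf h/\Delta$, so that $\|\sqrt{q_\Delta}-\sqrt{G_{\Delta/2}}\|\lesssim\mathsf h$.

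The kernels $G_{\Delta/2}$ and $\mathsf k_1$ differ only by the shift of the clock. By joint convexity of $H^2$ and Lemma~\ref{lm:fisher}, with $Y^\circ$ stationary,
\[
\|\sqrt{G_{\Delta/2}}-\sqrt{\mathsf k_1}\|^2\lesssim\Delta^{-2}\,\E\big(U(Y^\circ_{\Delta/2})-U(Y^\circ_0)\big)^2\lesssim\Delta^{-2}\min\{\Delta\cE(U),\ \pi(U^2)\}.
\]
This is zero in case (a). In case (b), by \eqref{eq:U}, it is at most $C\pi_0(y)\epsilon^2\min\{h^3/\delta,h^4/\delta^2\}\lesssim\mathsf h^2$.

\paragraph{Step 2: from $q^\circ_\Delta$ to $\mathsf k_2$.} Exchange the roles of $L$ and $L^\circ$, which replaces $(w,U)$ by $(1/w,-U)$. Step 1 and the symmetry of $q$ and $q^\circ$ give $\|\sqrt{q^\circ_\Delta}-\sqrt{\mathsf k_2}\|\lesssim\mathsf h$.

\paragraph{Step 3: the remaining comparisons.} In case (a), $q^\circ=\wt q$, and convexity gives $\|\sqrt{\mathsf k_1}-\sqrt{\mathsf k_2}\|^2\lesssim H^2(\pi^\circ,\pi)\lesssim\mathsf h^2$.

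In case (b), put $Q_z(u,v)=q^\circ_{\Delta/2}(u,z)q_{\Delta/2}(z,v)$. Then $\mathsf k_2=\int Q_z\,\pi(dz)$ and $\mathsf k_1=\int Q_{\Psi^{-1}z}\,\pi(dz)$. Lemma~\ref{lm:fisher} gives $\|\partial_z\sqrt{Q_z}\|\lesssim1/\lambda(z)$. By convexity,
\[
\|\sqrt{\mathsf k_1}-\sqrt{\mathsf k_2}\|^2\lesssim\pi(J)(\epsilon h/\lambda(y))^2\lesssim\mathsf h^2 .
\]
Moving one argument of $\wt q_\Delta(\Psi u,\Psi v)$ at a time, the same lemma gives $\|\sqrt{q^\circ_\Delta}-\sqrt{\wt q_\Delta}\|\lesssim\mathsf h$. This proves \eqref{eq:pair}.

\paragraph{Step 4: the whole sample.} Let $p(u,v)=q_\Delta(u,v)\pi(v)$, and define $\wt p$ likewise. Since $H^2(\pi,\wt\pi)\lesssim\mathsf h^2$, inequality \eqref{eq:pair} implies $\int H^2(p(u,\cdot),\wt p(u,\cdot))\,\pi(du)\lesssim\mathsf h^2$. Adding the observation of index $k+1$ increases the squared Hellinger distance between the samples by
\[
\int H^2\big(p(u_k,\cdot),\wt p(u_k,\cdot)\big)\sqrt{d\P^k_\theta\,d\P^k_{\wt\theta}}\ \le\ \int H^2\big(p(u,\cdot),\wt p(u,\cdot)\big)\,\frac{\pi(u)+\wt\pi(u)}2\,du .
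\]
Summing over $k$ gives $H^2(\P^n_\theta,\P^n_{\wt\theta})\lesssim n\mathsf h^2$.\qed

\subsection{Proof of the lower bounds in Theorems~\ref{thm:local} and \ref{thm:global}}

Fix a smooth $\varphi$ supported in $(-1,1)$, with $\int\varphi=0$ and $\varphi(0)=1$. Take finitely many non-overlapping intervals $J=[y_J-h_J,y_J+h_J]$ with $h_J\le1$, and put $\varphi_J=\varphi((\cdot-y_J)/h_J)$. For $\xi_J\in\{0,1\}$, consider the families
\begin{align*}
\text{(a)}\quad&c=c_0,&\pi&=\pi_0+\epsilon_0\sum_J\xi_Jh_J^s\,\pi_0(y_J)\varphi_J;\\
\text{(b)}\quad&\pi=\pi_0,&\frac1c&=\frac1{c_0}+\epsilon_0\sum_J\xi_Jh_J^r\,\frac{\varphi_J}{c_0(y_J)} .
\end{align*}
In (a), $\fv=0$ and $\fu=-\log(\pi/\pi_0)$. In (b), $\fu=\fv=\log(c/c_0)$. Since $r\ge s$, all these models belong to $\Theta$ if the constant $\epsilon_0$ is small. Switching $\xi_J$ changes $a/a_0$ only on $J$, by an amount of order $\epsilon_0h_J^s|\varphi_J|$ in (a) and $\epsilon_0h_J^r|\varphi_J|$ in (b).

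Put $h_1=1\wedge N^{-1/(2s+1)}$ and $h_2=\ell\wedge(\lambda^2/N)^{1/(2r+3)}$. Suppose that $h_J\le h_1(y_J)$ in (a) and $h_J\le h_2(y_J)$ in (b). By Proposition~\ref{prop:hellinger}, switching one coordinate then moves the law of the sample by $O(\epsilon_0)$ in Hellinger distance. We fix $\epsilon_0$ so that this is at most $1/2$.

We claim that $\varepsilon^2\lesssim h_1^{2s}+h_2^{2r}$. This is clear unless $\delta<1$ and $t:=(\lambda^2/N)^{1/(2r+3)}>\sqrt\delta$. In that case $t^{2r+3}\le2t^2/N$, so $1\wedge t^{2r}\lesssim1\wedge N^{-2r/(2r+1)}\le h_1^{2s}$.

One interval centred at $y$ and the two-point method now give $\mathcal R(x)\gtrsim\varepsilon^2(x)$. Next, tile each of the unit intervals making up $[0,k]$ by intervals with $h_J\asymp h_1(y_J)$, or with $h_J\asymp h_2(y_J)$. Apply Assouad's lemma \cite[Section 2.7.2]{Tsy} to the loss \eqref{eq:loss} and let $k\to\infty$. We obtain
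\[
\mathcal R_\pi\gtrsim\int_0^\infty\varepsilon^2e^{-\nu y}\,dy\asymp\int_1^\infty\varepsilon^2(x)\,x^{-\nu-1}dx .
\]
This is infinite when $\nu\le0$.

Finally, let $y\ge0$ and take family (b) with the single interval $[y-1,y+1]$. The two models have the same initial law and the same dynamics below $y-1$. Their laws therefore agree on the event $E_y=\{\sup_{t\le T}Y_t<y-1\}$. Let $g$ equal $1$ up to $y-2$ and $0$ from $y-1$ on, and be linear in between. The spectral theorem for the killed semigroup $P^\dagger$ and Jensen's inequality give
\begin{equation}\label{eq:range}
\P(E_y)\ge(g,P^\dagger_Tg)_\pi\ge\pi(g^2)\exp\big(-T\cE(g)/\pi(g^2)\big)\gtrsim e^{-CN(y)\delta(y)} .
\end{equation}
Hence $\mathcal R(x)\gtrsim e^{-CN\delta}$. The case $y<0$ is symmetric. The choice $y=\gamma^{-1}\log T$ gives $\mathcal R_\pi\gtrsim T^{-\nu/\gamma}$.\qed

\subsection{Proof of Theorem~\ref{thm:tail}}\label{subsec:prooftail}

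Constants may now depend on $\Delta$. All $O$ and $O_\P$ terms are uniform over $\mathcal T$.

\paragraph{Expansion of $\mu$.} For $y\ge1$,
\[
\pi(y)=\pi_\infty e^{-\beta y}(1+O(e^{-\eta y})),\qquad c(y)=c_\infty e^{-\gamma y}(1+O(e^{-\eta y})),\qquad\pi_\infty,c_\infty\asymp1 .
\]
Let $g_k=L^kP_\Delta\one_{(0,\infty)}$, which is bounded by Lemma~\ref{lm:basic}(ii). By \eqref{eq:flux}, it has a limit at $+\infty$, and
\[
g_k=g_k(\infty)+\mathcal Gg_{k+1},\qquad\text{where}\quad\mathcal Gg(y)=\int_y^\infty\frac1{c(z)}\int_z^\infty g\,d\pi\,dz .
\]
By induction, $\mathcal G^k1(y)=t_ke^{-k\kappa y}(1+O(e^{-\eta y}))$ with $t_k\asymp1$, for each fixed $k\ge1$. Iterate the identity $k_1+1$ times, and average $g_0$ over $(y,\infty)$ under $\pi$. Since $k_1\kappa\ge\eta$, we get
\begin{equation}\label{eq:expansion}
\mu(y)=\sum_{k=0}^{k_1}\mu_ke^{-k\kappa y}+O(e^{-(\kappa+\eta)y}),\qquad|\mu_k|\lesssim1 .
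\end{equation}
Moreover, $|\mu_1|\asymp|g_1(\infty)|=\lim_{u\to\infty}K_\Delta(u,0)/M(u)\gtrsim1$. The last inequality is Proposition~\ref{prop:kernel}, which applies with $v=0$ because $z_*$ is bounded.

\paragraph{Proof of (i).} With $S(y)=\int_0^y1/c$, the Cauchy--Schwarz inequality gives
\[
\pi\big((g-g(0))^2\big)\le\cE(g)\int|S|\,d\pi\lesssim\cE(g),
\]
because $\kappa>0$. There is thus a uniform spectral gap, and $\mathrm{Var}(\E_n\Phi)\lesssim\E\Phi^2/n$ for every $\Phi$. Take a deterministic threshold $y\to\infty$ with $ne^{-(\beta+2\kappa)y}\to\infty$. At the points $y,\dots,y+k_1+1$, both $\w M/M-1$ and $\w\mu-\mu$ are $O_\P(n^{-1/2}e^{\beta y/2})$. In particular,
\[
\w\beta(y)-\beta=O_\P\big(e^{-\eta y}+n^{-1/2}e^{\beta y/2}\big).
\]
Put $\xi=e^{-\kappa}$ and $\mathsf E(y)=e^{-\eta y}+n^{-1/2}e^{(\beta/2+\kappa)y}$. The operator $\Pi_{\xi_i}(\mathsf S)$ multiplies $e^{-k\kappa y}$ by $\Pi_{\xi_i}(\xi^k)$. Suppose that $\xi_i$ is $0$ or close to $\xi$. Then this factor is zero for $k=0$, is bounded away from zero for $k=1$, and is $O(|\xi_i-\xi|)$ for $2\le k\le k_1$. From \eqref{eq:expansion} we obtain, inductively and with probability tending to one,
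\[
|\xi_{i+1}-\xi|\le Ce^{-\kappa y}|\xi_i-\xi|+O_\P(\mathsf E(y)).
\]
After $k_1$ steps, $\w\kappa(y)-\kappa=O_\P(\mathsf E(y))$.

At the pilot threshold $y_0$, both errors are $O_\P(n^{-\iota})$ for some $\iota>0$. So, with probability tending to one, $\w y$ is one of the at most five integers within distance $2$ of
\[
y_n=\frac{\log n}{2\eta+\beta+2\kappa}.
\]
At each of them $\mathsf E\asymp\psi_n$. A union bound proves (i).

\paragraph{Proof of (ii).} Put $\epsilon=2\epsilon_0\psi_n=2\epsilon_0e^{-\eta y_n}$. Let $\theta_0=(\pi_0,c_0)$ and $\theta_1=(\pi_0,c_1)$, with $c_1=c_0\exp(\epsilon(|y|-y_n)_+)$. The model $\theta_1$ has exponents $(d-\epsilon/2,D+\epsilon/2)$, with
\[
\fu=\fv=\epsilon\big((|y|-y_n)_+-\log\jx\big).
\]
This function tends to zero uniformly, and its derivative is $O(\epsilon)\one_{|y|\le y_n}$. Hence $\theta_1\in\mathcal T$ for small $\epsilon_0$ and large $n$.

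Let $S_i=\int_0^y1/c_i$. Let $(\vartheta_l)_{l\in\mathbb Z}$ be a partition of unity by integer translates of a smooth nonnegative function supported in $[-1,1]$. Starting from $S_0$, add the functions $\vartheta_l(S_1-S_0)$ one at a time, for $|l|\le2\gamma^{-1}\log n+2$. Each partial sum is the scale function of a model with invariant density $\pi_0$. For these models $c_0/c-1$ is $O(\epsilon\log n)$ in $\mathcal C^1$, so they belong to $\Theta(d,D,1,1,\Lambda)$ for large $n$.

Step $l$ changes $c$ by a relative amount $O(\epsilon(|l|-y_n+1)_+)$. When this is nonzero, the step satisfies the conditions of Proposition~\ref{prop:hellinger}(b) with $h=1$. By the triangle inequality, the last model $\theta_2$ satisfies
\[
H(\P^n_{\theta_0},\P^n_{\theta_2})\lesssim\epsilon\sqrt n\sum_l(|l|-y_n+1)_+\,e^{-(\beta+2\kappa)|l|/2}\lesssim\epsilon\sqrt n\,e^{-(\beta+2\kappa)y_n/2}=2\epsilon_0 .
\]
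The models $\theta_1$ and $\theta_2$ have the same invariant law and coincide on $|y|\le2\gamma^{-1}\log n$. By the middle bound in \eqref{eq:range}, $\P_{\theta_2}(E_y^c)\lesssim\pi_0(y)+Tc_0(y)$. The path therefore leaves this interval before time $T$ with probability $O(1/n)$. The total variation distance between $\P^n_{\theta_0}$ and $\P^n_{\theta_1}$ is thus $O(\epsilon_0+1/n)$, which proves (ii).\qed

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lm:variance}}

We use the classical variance bound for reversible processes \cite{KV}. Let $g\in\mathbb L^2(\pi)$ be centred, with spectral measure $\mu_g$ for $-L$, and let $G(z)=\int_{-\infty}^zg\,d\pi$. Integration by parts gives $(g,\psi)_\pi^2\le\cE(\psi)\int G^2/c$ for $\psi\in\mathcal C_c^1$, hence for all $\psi$ in the domain of $\cE$. Therefore $\int\vartheta^{-1}\mu_g(d\vartheta)\le\int G^2/c$. Since $(1-e^{-t})^{-1}\le1+1/t$,
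\begin{equation}\label{eq:KV}
\E(\E_ng)^2\le\frac2n\int\frac{\mu_g(d\vartheta)}{1-e^{-\vartheta\Delta}}\le\frac{2\pi(g^2)}n+\frac2T\int\frac{G^2}c .
\end{equation}
Let $g(u)=\E_u\Phi(u,Y_\Delta)$. Then $\E_n\Phi-\E_ng$ is an average of martingale differences, with second moment at most $\E\Phi^2/n$. It remains to treat $\E_ng$.

In case (ii), $g$ is centred and $G$ is supported in $J$, with $G^2\le\pi(J)\pi(g^2)$. The last term of \eqref{eq:KV} is at most $C(h^2/\delta(y))\pi(g^2)/n$. This proves (ii).

In case (i), let $B=\R$ if $D\ge1$, and $B=\{|z|\le1+|\kappa|^{-1}\log T\}$ otherwise. Put $w=\one_B/\pi(B)$ and write
\[
g-\pi(g)=\big(g-\pi(g)w\big)+\pi(g)(w-1).
\]
The second part has variance at most $C\pi(J)^2\pi(B^c)\lesssim\pi(J)^2\omega_T$, and so does its empirical mean. The primitive $G$ of the first part is $O(\pi(J))$ on the convex hull of $J\cup\{0\}$. Outside this hull it is $O(\pi(J)\pi_0\one_B)$. Hence
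\[
\frac1T\int\frac{G^2}c\lesssim\pi(J)^2\Big(\frac1{Tc_0(y)}+\int_B\frac{\pi_0}{Ta_0}\Big)\lesssim\pi(J)^2\zeta(y).
\]
The remaining terms are $O(\pi(J)/n)=O(\pi(J)^2/(N(y)h))$.\qed

\section{Proof of Lemma~\ref{lm:fisher}}

Let $W$ be a cell containing $y$. By Lemma~\ref{lm:basic}(i), (ii) and duality, for $u\in W$ and $k\ge0$,
\[
\int\big(|\partial_t^kq_t(u,v)|+\lambda(u)|\partial_u\partial_t^kq_t(u,v)|\big)\,\pi(dv)\le C^{k+1}k!\,\Delta^{-k}.
\]
Recall that $\int_W1/\lambda\lesssim1$. For a small constant $\varsigma\in(0,1/8)$, the function
\[
\bar q(v)=\sum_{k\ge0}\frac{(\varsigma\Delta)^k}{k!}\sup_{u\in W}|\partial_t^kq_t(u,v)|
\]
therefore satisfies $\int\bar q\,d\pi\lesssim1$.

Fix $u\in W$ and $v$ with $\bar q(v)<\infty$. The holomorphic function $t'\mapsto q_{t'}(u,v)$ is bounded by $\bar q(v)$ on the disc $|t'-t|\le\varsigma\Delta$. For $0<\iota<\varsigma$, (P1) bounds it by $C_\iota q_t(y,v)$ on the segment $[t-\varsigma\Delta,t-\iota\Delta]$. Take $\iota/\varsigma$ to be a small absolute constant. In the disc slit along this segment, the segment then has harmonic measure at least $1/2$ as seen from every point with $|t'-t|<\iota\Delta$. Since $q_t(y,v)\le\bar q(v)$, the two-constants theorem \cite[Section 4.3]{Ran} gives
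\[
|q_{t'}(u,v)|\lesssim\big(q_t(y,v)\,\bar q(v)\big)^{1/2}\qquad\text{for }|t'-t|<\iota\Delta .
\]
By Cauchy's inequalities, $\Delta^k|\partial_t^kq_t(u,v)|$ satisfies the same bound for $k\le3$ and all $u\in W$. Apply Lemma~\ref{lm:basic}(i) to $\partial_t^kq_t(\cdot,v)$. The same bound then holds for $\Delta^k\lambda(y)|\partial_y\partial_t^kq_t(y,v)|$ with $k\le2$. Square, divide by $q_t(y,v)$ and integrate in $v$.\qed

\end{document}
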